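\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\eps}{\varepsilon}

\title{Worst case power of paired sample tests in spaces of finite cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ paired observations in a Banach space, whose differences are symmetric about an unknown centre and lie within unit distance of it. In Hilbert spaces and in $L_r$, $1<r<\infty$, shifts of the centre of order $n^{-1/2}$ can be detected uniformly over all such distributions. In spaces without finite cotype, no shrinking shift can be detected uniformly. We show that finite cotype does not guarantee the rate $n^{-1/2}$. For every $q>2$ and $\gamma>0$, we construct a smooth reflexive space of cotype $q$ in which, for all large $n$, every test of level $\alpha$ has power at most $\alpha+1/n$ against some shift of size at least $n^{-\gamma}$. We also find the order of the worst exponent. Suppose that a randomly signed sum of $N$ vectors always has expected length at least twice their average length. Then an explicit test detects shifts of order $n^{-1/N}$. For each large $N$, there is such a space in which no test uniformly detects shifts of size $n^{-C/N}$, where $C$ is an absolute constant. The distributions used in the lower bounds depend on $n$.
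\end{abstract}

\section{Introduction}
\label{1}
The power of a paired sample test is usually assessed against location shifts of size $n^{-1/2}$, with the paired differences assumed to be symmetric. This is so for the univariate sign and signed-rank tests, and for the spatial versions of \citet{MO95}. \citet{CC14} extended the spatial tests to smooth Banach spaces. They obtained their limiting powers against such shifts for a fixed error distribution, assuming among other things that the dual space has type $2$. For later work in high dimensional Euclidean spaces, see \citet{CC17} and \citet{ZF26}.

These results raise the question of which spaces admit any test that detects $n^{-1/2}$ shifts uniformly over bounded symmetric error distributions. Uniform questions of this kind have been studied for Gaussian models \citep{IS03}, for discrete distributions in $\ell_r$ norms \citep{Wagg15}, and for estimation of the mean in general norms \citep{LM19}. In Euclidean spaces, symmetry is known to improve the attainable rates of robust estimation \citep{NST23,PPN26}. For our problem, the rate $n^{-1/2}$ is attained in every $L_r$ with $1<r<\infty$, although the sample mean does not attain it when $r<2$. The evident obstruction is the presence of almost isometric copies of $\ell_\infty^d$ for every $d$, which is equivalent to the failure of finite cotype. So it is natural to expect that finite cotype is necessary and sufficient for the rate $n^{-1/2}$.

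In this paper, we prove that it is not sufficient. In a space of cotype arbitrarily close to $2$, the best possible exponent of $n$ can be arbitrarily close to zero. To our knowledge, no space of finite cotype with a rate slower than $n^{-1/2}$ was known. We also identify a parameter that does control the worst case. It is the number $N$ of vectors needed for a randomly signed sum to double their average length. A short argument in Sect.~\ref{2} gives the exponent $1/N$. Our main result, in Sect.~\ref{3}, shows that this exponent is sharp up to an absolute factor.

The distributions in our lower bound are built from the highly acyclic finite groups of \citet{Otto12}. Closely related complexes of \citet{JS06} were used by \citet{BCDMY22} to construct sets that resemble products but contain no Boolean cubes, and our use of acyclicity is in the same spirit. The construction of the norm uses the variation spaces of \citet{PX87}. It also uses the idea, found in \citet{Pisi78}, of proving cotype by truncating Rademacher sums of functionals. The main new step is Lemma~\ref{merge}, which makes this truncation possible for functionals that are adapted to different tree decompositions.

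\section{Paired sample tests and separation rates}
\label{2}
Let $\X$ be a real separable Banach space, and let $(\mathbf{X}_i,\mathbf{Y}_i)$, $1\le i\le n$, be i.i.d.\ pairs in $\X$. We assume that
\[
\bW_i=\mathbf{Y}_i-\mathbf{X}_i=\be+\bZ_i ,
\]
where $\|\bZ_i\|\le 1$, and $\bZ_i$ and $-\bZ_i$ have the same distribution, which is otherwise unknown. We test $H_0:\be=\mathbf{0}$. For lower bounds, it suffices to consider tests based on the $\bW_i$'s, since one may take $\mathbf{Y}_i=-\mathbf{X}_i=\bW_i/2$. Fix $0<\alpha<\beta<1$.

\begin{definition}
The separation rate $\rho_n(\X)$ is the infimum of those $\rho$ for which some possibly randomized test rejects with probability at most $\alpha$ whenever $\be=\mathbf{0}$, and with probability at least $\beta$ whenever $\|\be\|\ge\rho$.
\end{definition}

Throughout, $\eps_1,\eps_2,\ldots$ are independent uniform random signs.

\begin{definition}
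The space $\X$ has cotype $q\in[2,\infty)$ if, for some $c>0$ and all finite sequences in $\X$, $E\|\sum_j\eps_j\bx_j\|\ge c(\sum_j\|\bx_j\|^q)^{1/q}$. It has property $(\mathrm{C}_N)$ if
\[
E\Big\|\sum_{j=1}^N\eps_j\bx_j\Big\|\ge\frac2N\sum_{j=1}^N\|\bx_j\|\qquad\text{for all }\bx_1,\ldots,\bx_N\in\X .
\]
\end{definition}

We use the following theorem of \citet{MP76}. If $\X$ is infinite dimensional and $r\in[2,\infty]$ is the infimum of its cotypes, then $\X$ contains almost isometric copies of $\ell_r^d$ for every $d$. It follows that $\X$ has finite cotype if and only if it has $(\mathrm{C}_N)$ for some $N$.

If $\X$ does not have finite cotype, then $\rho_n(\X)\ge 1/2$ for every $n$. To see this, let the null distribution be uniform on $\{-1,1\}^d\subset\ell_\infty^d$. Form $d$ alternatives by replacing one coordinate by the constant $1$. The average of their likelihood ratios has variance at most $2^n/d$, and $d$ is arbitrary.

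On the other hand, the norm of the sample mean gives $\rho_n(\X)=O(n^{-1/2})$ in spaces of type $2$, such as $L_r$ with $2\le r<\infty$. For $L_r$ with $1<r<2$, let $\mathbf{S}_{\bx}$ be the spatial sign, that is, the derivative of the norm at $\bx$. The map $\bx\mapsto\|\bx\|\mathbf{S}_{\bx}$ is odd and strongly monotone \citep{Xu91}, so $\|E(\|\bW_1\|\mathbf{S}_{\bW_1})\|\ge(r-1)\|\be\|$. The dual space has type $2$, and hence the average of these weighted signs again gives the rate $n^{-1/2}$.

\subsection{A test with a polynomial separation rate}
\label{2.1}
The next theorem gives an upper bound in every space of finite cotype. Its proof uses extremal functions of the kind familiar from martingale inequalities \citep{Pisi75}.

\begin{theorem}\label{thm1}
If $\X$ has property $(\mathrm{C}_N)$, there is an estimator $\widehat{\be}$ with $E\|\widehat{\be}-\be\|\le 6n^{-1/N}$ for every distribution in the model. Consequently,
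\[
\rho_n(\X)\le 6\{\alpha^{-1}+(1-\beta)^{-1}\}\,n^{-1/N}.
\]
\end{theorem}

\begin{proof}
Let $L$ be the largest integer with $k=2^{NL}\le n$. Put $T=N^L$ and $A=2^{-L}T$. For $t\in\{1,\ldots,N\}^L$ and $i\in(\{-1,1\}^N)^L$, let $\sigma_{ti}=\prod_{l\le L}i_l(t_l)$. Renumber these indices as $1,\ldots,T$ and $1,\ldots,k$. Applying $(\mathrm{C}_N)$ $L$ times gives
\begin{equation}\label{tensor}
\sum_t\|\bh_t\|\le\frac Ak\sum_i\Big\|\sum_t\sigma_{ti}\bh_t\Big\|\qquad\text{for all }\bh_1,\ldots,\bh_T\in\X .
\end{equation}
For $\bz\in\X^k$ and $0\le t\le T$, define
\[
\Phi_t(\bz)=\sup_{\bh_{t+1},\ldots,\bh_T}\Big\{\sum_{s>t}\|\bh_s\|-\frac Ak\sum_i\Big\|\bz_i+\sum_{s>t}\sigma_{si}\bh_s\Big\|\Big\}.
\]
By \eqref{tensor}, $|\Phi_t(\bz)|\le(A/k)\sum_i\|\bz_i\|$, and $\Phi_t$ is Lipschitz. For $t\ge1$, put $\Psi_t(\bx)=\Phi_t\{(\sigma_{ti}(\bW_i-\bx))_{i\le k}\}$ and $\bZ^{t}=(\sigma_{ti}\bZ_i)_{i\le k}$. Taking $\bh_t=\be-\bx$ in the definition of $\Phi_{t-1}$ shows that
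\[
\Psi_t(\bx)\le\Phi_{t-1}(\bZ^t)-\|\bx-\be\|,\qquad\text{while}\qquad\Psi_t(\be)=\Phi_t(\bZ^t).
\]
Let $\widehat{\be}_t$ be the first point of a fixed dense sequence at which $\Psi_t>\sup\Psi_t-2^{-L}$. It is measurable, and $\|\widehat{\be}_t-\be\|\le\Phi_{t-1}(\bZ^t)-\Phi_t(\bZ^t)+2^{-L}$. By symmetry, the distribution of $\bZ^t$ does not depend on $t$, so the expectations telescope. Thus $\widehat{\be}=T^{-1}\sum_t\widehat{\be}_t$ satisfies
\[
E\|\widehat{\be}-\be\|\le 2A/T+2^{-L}\le 6n^{-1/N}.
\]
Reject when $\|\widehat{\be}\|>6n^{-1/N}/\alpha$, and apply Markov's inequality.
\end{proof}

\section{Lower bounds under shrinking alternatives}
\label{3}
From now on, $C$ denotes absolute constants, which may differ from one occurrence to the next. The following theorem is our main result.

\begin{theorem}\label{thm2}
(a) For every $q>2$ and $\gamma>0$, there is a separable, reflexive and smooth Banach space $\X$ of cotype $q$ such that $\rho_n(\X)\ge n^{-\gamma}$ for all large $n$.\\
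(b) For every sufficiently large $N$, there is a separable Banach space $\X$ with property $(\mathrm{C}_N)$ such that $\rho_n(\X)\ge n^{-C/N}$ for all large $n$.\\
In both cases, for all large $n$, every test of level $\alpha$ has power at most $\alpha+1/n$ at some alternative for which $\|\be\|$ is at least the stated bound.
\end{theorem}

We derive it from a finite dimensional statement. For $N\ge p\ge2$, write
\[
\kappa=\kappa(p,N)=\{pN\log(eN/p)\}^{1/2}.
\]

\begin{theorem}\label{thm3}
For every real $p\ge2$ and every $n\ge1$, there is a finite dimensional normed space $\X_{p,n}$ with the following properties. For all $N\ge p$ and all $\bx_1,\ldots,\bx_N\in\X_{p,n}$,
\begin{equation}\label{cot}
\sum_{j=1}^N\|\bx_j\|\le C\kappa N^{5/p}\,E\Big\|\sum_{j=1}^N\eps_j\bx_j\Big\| .
\end{equation}
Further, every test of level $\alpha$ based on $n$ observations has power at most $\alpha+1/n$ at some alternative with $\|\be\|\ge n^{-6/p}/C$.
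\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The $\ell_1$-sum $\X_p$ of the spaces $\X_{p,n}$, $n\ge1$, also satisfies \eqref{cot}. For (b), take $\X=\X_p$ with $p=cN$. The factor in \eqref{cot} is then $C\{c\log(e/c)\}^{1/2}N^{1+5/(cN)}$. This is at most $N/2$ if $c$ is a small absolute constant and $N$ is large.

For (a), choose $p$ with $6/p<\gamma$ and $1/2-5/p>1/q$. Let $r$ be the infimum of the cotypes of $\X_p$. Applying \eqref{cot} to copies of the unit vectors of $\ell_r^N$, and letting $N\to\infty$, gives $1/r\ge1/2-5/p$. So the spaces $\X_{p,n}$ have cotype $q$ with a common constant. Their $\ell_2$-sum is separable and reflexive, and it has cotype $q$. Every separable Banach space has an equivalent smooth norm \citep{Day55}, and passing to it changes only the constants.
\end{proof}

\begin{corollary}
In the space of Theorem~\ref{thm2}(a), for all large $n$, no estimator of the centre satisfies $P(\|\widehat{\be}-\be\|<n^{-\gamma}/2)\ge3/4$ throughout the model.
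\end{corollary}

Indeed, such an estimator would give a test of level $1/4$ and power $3/4$. The rest of this section is the proof of Theorem~\ref{thm3}. We fix $p$ and $n$, and put
\[
k=n^3,\qquad m=n^22^n,\qquad\Theta=\{1,\ldots,m\}\times\{-1,1\}^k,\qquad w=|\Theta| .
\]

\subsection{Construction of the distributions}
\label{3.1}
Let $G$ be a group generated by distinct involutions indexed by a finite set $\Gamma$. For $I\subseteq\Gamma$, let $G_I$ be the subgroup generated by $I$.

\begin{definition}
A coset cycle of length $r\ge2$ is a sequence $(g_i,I_i)$, indexed by the integers modulo $r$, such that $g_{i+1}\in g_iG_{I_i}$ and
\[
g_iG_{I_{i-1}\cap I_i}\cap g_{i+1}G_{I_i\cap I_{i+1}}=\emptyset\qquad\text{for every }i.
\]
\end{definition}

We use the following theorem of \citet{Otto12}; see also \citet{Otto18}. \emph{For every finite group $G^0$ of this kind and every $\ell$, there is a finite group $G$ of this kind that has no coset cycle of length at most $\ell$, together with a homomorphism onto $G^0$ that preserves the generators.}

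A \emph{state} is a tuple $x=(\xi_1,\ldots,\xi_m)$ with $\xi_t\in\{-1,1\}^k$. A \emph{line} of index $t$ is a set $y$ of $2^k$ states that agree except in $\xi_t$. Put
\[
\Theta_x=\Theta\setminus\{(t,\xi_t):t\le m\},\qquad\Theta_y=\bigcup_{x\in y}\Theta_x .
\]
Let $\Gamma$ consist of the pairs $(x,y)$ with $x\in y$. Let $G^0$ be the group generated by the corresponding transpositions of the set of all states and lines. It is transitive. Take $G$ from Otto's theorem, for a value $\ell\ge4$ to be chosen in Sect.~\ref{3.4}. Fix a state $x_0$, let $G$ act on the right, and put $\pi(g)=x_0g$. All fibres of $\pi$ have the same size.

For $\theta\in\Theta$, let $I_\theta=\{(x,y)\in\Gamma:\theta\in\Theta_x\}$. We define a graph $K$ whose vertices are
\[
a_\theta(g)=(\theta,\,gG_{I_\theta}),\qquad g\in G,\quad\theta\in\Theta_{\pi(g)} .
\]
The condition $\theta\in\Theta_{\pi(g)}$ is preserved by the generators in $I_\theta$, so it holds on the whole coset. Two distinct vertices are adjacent if their cosets intersect. The \emph{type} $\tau(a)$ of $a=a_\theta(g)$ is $\theta$. A \emph{block} of index $t$ is a clique whose set of types is $\{t\}\times\{-1,1\}^k$.

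\begin{lemma}\label{graph}
The graph $K$ has no induced cycle of length between $4$ and $\ell$. The vertices of a clique have distinct types, and a clique contains at most one block. A block, together with all vertices adjacent to the whole of it, forms a clique.
\end{lemma}

\begin{proof}
Given an induced cycle of length at least $4$, choose an element in the intersection of each two consecutive cosets. This gives a coset cycle of the same length, which proves the first assertion.

The absence of coset cycles of length $2$ means that $G_I\cap G_{I'}=G_{I\cap I'}$. Their absence for length $3$ implies that three pairwise intersecting cosets of such subgroups have a common element. By induction, the cosets in any clique have a common element $g$. Distinct cosets of one subgroup are disjoint, so the types in the clique are distinct. They belong to $\Theta_{\pi(g)}$, which contains $\{t\}\times\{-1,1\}^k$ for at most one $t$.

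Finally, $\bigcap_\xi I_{(t,\xi)}=\emptyset$. So the cosets of a block have exactly one common element, and the coset of any vertex adjacent to the whole block contains it.
\end{proof}

The space $\X_{p,n}$ will be $\mathbb{R}^K$ with a suitable norm. We identify each vertex with its coordinate vector. If $\pi(g)$ is the state $(\xi_1,\ldots,\xi_m)$, put
\begin{equation}\label{rows}
\bz_i(g)=\sum_{(t,\xi)\in\Theta_{\pi(g)}}\{\xi_t(i)-\xi(i)\}\,a_{(t,\xi)}(g),\qquad1\le i\le k .
\end{equation}
If $\pi(h)=y$ is a line of index $t$, put $\bu(h)=\sum_\xi a_{(t,\xi)}(h)$. This is the sum of the vertices of a block. For $x=(\xi_1,\ldots,\xi_m)\in y$, the element $g=h\cdot(x,y)$ satisfies $\pi(g)=x$, and $a_\theta(g)=a_\theta(h)$ for all $\theta\in\Theta_x$. Hence
\begin{equation}\label{line}
\bz_i(g)=\xi_t(i)\,\bu(h)+\bv_i(h),
\end{equation}
where $\bv_i(h)$ does not depend on $x\in y$.

Let $i$ be uniform on $\{1,\ldots,k\}$, and let $\eps$ be an independent random sign. Denote the distribution of $\eps\bz_i(g)$ by $P^0_g$, and that of $\bu(h)+\eps\bv_i(h)$ by $P^1_h$. These are symmetric about $\mathbf{0}$ and $\bu(h)$, respectively.

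\begin{lemma}\label{tv}
The average of $(P^0_g)^{\otimes n}$ over $g$ and the average of $(P^1_h)^{\otimes n}$ over $h$ are within $1/n$ in total variation.
\end{lemma}

\begin{proof}
Condition on the indices $i_1,\ldots,i_n$ and the signs $\eps_1,\ldots,\eps_n$. The indices are distinct except with probability at most $n^2/(2k)=1/(2n)$. Suppose that they are distinct. Given $h$, choose $x\in y=\pi(h)$ uniformly subject to $\xi_t(i_j)=\eps_j$ for all $j$, and put $g=h\cdot(x,y)$. By \eqref{line}, the $j$th observation equals $\eps_j\bz_{i_j}(g)$. Relative to the uniform distribution on the elements that lie over states, $g$ has density
\[
\frac{2^n}{m}\sum_{t=1}^m1\{\xi_t(i_j)=\eps_j\text{ for all }j\}.
\]
The summands are independent under the uniform distribution. So this density has variance at most $2^n/m=n^{-2}$, and it contributes at most $1/(2n)$ to the distance.
\end{proof}

It remains to find a norm that satisfies \eqref{cot} and in which the $\bu(h)$'s are not much shorter than the $\bz_i(g)$'s. If $a_\theta(g)$ did not depend on $g$, the vectors $\bz_i(g)$ would run through the corners of an $m$-dimensional parallelotope with edges $2\bu(h)$, and no such norm could exist. The purpose of the group $G$ is to break up these parallelotopes.

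\subsection{Decomposition of the graph}
\label{3.2}
We identify a set of vertices with the subgraph that it induces. The boundary $\partial U$ consists of the vertices outside $U$ that have a neighbour in $U$. Two sets \emph{touch} if they intersect or are joined by an edge. A graph is \emph{chordal} if it has no induced cycle of length $4$ or more.

\begin{definition}
A piece is a nonempty connected set whose boundary is a clique, possibly empty.
\end{definition}

We need three elementary facts.
\begin{itemize}
\item[(F1)] An induced path with both ends outside a piece avoids that piece.
\item[(F2)] In a chordal graph, a vertex that lies off an induced path and is adjacent to both its ends is adjacent to all its vertices.
\item[(F3)] In a chordal graph, if $U$ is nonempty and connected and $B\subseteq\partial U$ is a finite clique, then some vertex of $U$ is adjacent to all of $B$.
\end{itemize}
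The first two are immediate. For the third, use induction on $|B|$. If $b\in U$ is adjacent to all of $B\setminus\{a\}$, apply (F2) to a shortest path from $b$ to $a$ through $U$.

The first half of the next proof is closely related to the simplicial decompositions of \citet{Hali64} and to the bounded convex hulls of \citet{Otto12}.

\begin{lemma}\label{cut}
For all $s$ and $\delta>0$, there is $s'=s'(w,s,\delta)$ with the following property. Let $H$ be a finite graph whose cliques have size at most $w$, and which has no induced cycle of length between $4$ and $s'$. Let $S_0\subseteq H$ and $|S_0|\le s$. Then there are a set $S\supseteq S_0$ with $|S|\le s'$ and a random set $D\subseteq H\setminus S$ such that
\begin{itemize}
\item[(i)] $P(a\in D)\le\delta$ for every vertex $a$;
\item[(ii)] every component of $H\setminus(S\cup D)$ is a piece of $H\setminus D$;
\item[(iii)] for each such component, some vertex of $H\setminus S$ is adjacent to the whole of its boundary in $H\setminus D$.
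\end{itemize}
If $S_0$ is a clique, we may take $S=S_0$.
\end{lemma}

\begin{proof}
We first prove a claim about possibly infinite chordal graphs with cliques of size at most $w$. \emph{If $U$ is a piece and $v\in U$, there is a finite set $M\subseteq U$ containing $v$ such that all components of $U\setminus M$ are pieces.} If $\partial U=\emptyset$, take $M=\{v\}$. Otherwise, we use induction on $w$ and then on the distance from $v$ to $\partial U$.

Let $v'\in U$ and $a\in\partial U$ be the last two vertices of a shortest path from $v$ to $\partial U$. By (F2), the set $U'$ of neighbours of $a$ in $U$ is connected. It is a piece of the graph of all neighbours of $a$, whose cliques have size at most $w-1$. Apply the claim there to $U'$ and $v'$, obtaining $M'$. Suppose that a component of $U\setminus M'$ has two nonadjacent boundary vertices. Both are neighbours of $a$. By (F2), an induced path between them through the component has its interior in $U'\setminus M'$. This contradicts the choice of $M'$. So all components of $U\setminus M'$ are pieces. If $v\notin M'$, it is now closer to the boundary of its component, and the claim follows.

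For a set $S$, put $R(S)=\lceil(|S|+1)/\delta\rceil$. Start from $S=S_0$. As long as two nonadjacent vertices of $S$ are joined by a path of length at most $R(S)$ with interior outside $S$, add a shortest such path to $S$. This path is induced. Consider all runs of this procedure in which the successive sets are chordal. At each step, there are finitely many possibilities for the chain of induced graphs up to isomorphism. If the lengths of these runs were unbounded, K\"onig's lemma would give an infinite chain. Its union would be a chordal graph with cliques of size at most $w$. By repeated use of the claim, $S_0$ lies in a finite set $M$ such that all components of its complement are pieces. By (F1), the whole chain lies in $M$, which is a contradiction. So, for large $s'$, the procedure stops at a set $S$ with $|S|\le s'$ and $w\{R(S)+1\}\le s'$.

For $a\in S$ and $v\notin S$, let $d_a(v)$ be their distance in $(H\setminus S)\cup\{a\}$. Let $r$ be uniform on $\{1,\ldots,R(S)\}$, and put $D=\{v:d_a(v)=r\text{ for some }a\in S\}$. Then (i) holds. If a component of $H\setminus(S\cup D)$ has $a$ in its boundary, then $d_a<r$ throughout it. Hence any two of its boundary vertices are joined by a path of length at most $R(S)$ with interior outside $S$. They are therefore adjacent, which gives (ii). Next, join one vertex of the component to each boundary vertex $a$ by a shortest path in $(H\setminus S)\cup\{a\}$. These paths have at most $s'$ vertices in all, so they induce a chordal graph, and (F3) gives (iii).
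\end{proof}

\subsection{Admissible functions}
\label{3.3}
For a real sequence $y=(y_0,\ldots,y_d)$, define the seminorm
\[
[y]=\Big(\sum_{r\ge1}\mu_r(y)^p\Big)^{1/p},\qquad\mu_r(y)=\frac1r\max_{s_1\le t_1\le\cdots\le s_r\le t_r}\sum_{j=1}^r|y_{t_j}-y_{s_j}| .
\]
It dominates the oscillation of $y$ and the seminorm of any initial segment. Repeating the last term does not change it, and a unit step has seminorm at most $2$.

Let $J_\lambda(y)$ be the least number of cuts that divide $y$ into intervals of oscillation at most $\lambda$. Cutting greedily shows that this is also the largest number of nonoverlapping increments exceeding $\lambda$ in absolute value. Put $e_r=\inf\{\lambda>0:J_\lambda(y)<r\}$. Then $e_r\le\mu_r(y)\le(e_1+\cdots+e_r)/r$. By Hardy's inequality, the three quantities
\begin{equation}\label{equiv}
[y]^p,\qquad\sum_re_r^p=\int_0^\infty p\lambda^{p-1}J_\lambda(y)\,d\lambda,\qquad\sum_{\lambda\in2^{\mathbb{Z}}}\lambda^pJ_\lambda(y)
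\end{equation}
are within a factor $C^p$ of one another. The following lemma is a weak form of the type inequality of \citet{PX87}, with the dependence on $p$ made explicit.

\begin{lemma}\label{type}
If $N\ge p$, then $E[\sum_{j=1}^N\eps_jy^j]^p\le(C\kappa)^p\sum_{j=1}^N[y^j]^p$.
\end{lemma}

\begin{proof}
Put $y=\sum_j\eps_jy^j$, $A=32^{1/2}\kappa$ and $J(\lambda)=\sum_jJ_\lambda(y^j)$. With at most $J(\lambda/A)$ cuts, form coarse intervals on which each $y^j$ oscillates by at most $\lambda/A$. With at most $J(\lambda/(4N))$ further cuts, form fine intervals on which $y$ oscillates by at most $\lambda/4$ for all signs.

Call a fine interval bad if the values of $y$ at its first point and at the first point of its coarse interval differ by more than $\lambda/4$. At most $J(\lambda/(4N))$ intervals can be bad. By Hoeffding's inequality, each is bad with probability at most $2\exp\{-A^2/(32N)\}=2\{p/(eN)\}^p$. Cutting between the coarse intervals and around the bad ones leaves oscillation at most $\lambda$. So
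\[
EJ_\lambda(y)\le J(\lambda/A)+4\{p/(eN)\}^pJ(\lambda/(4N)).
\]
Integrate against $p\lambda^{p-1}$, and use \eqref{equiv} and $p\le\kappa$.
\end{proof}

\begin{definition}
A forest of an induced subgraph $H$ of $K$ is built as follows. Its roots are the components of $H$. A node $U$ may be terminal, and then its bag is $B(U)=\partial U$. Otherwise, it has a pivot $b\in U$ adjacent to all of $\partial U$. Its bag is then $B(U)=\partial U\cup\{b\}$, and its children are the components of $U\setminus\{b\}$.
\end{definition}

The boundary of a child lies in the bag of its parent. So all nodes are pieces and all bags are cliques. Two nodes that touch are nested. Hence the nodes that meet a nonempty clique $B$ are exactly a smallest one, $V(B)$, and its ancestors. We have $B\subseteq V(B)\cup\partial V(B)$. If $V(B)$ has a pivot, then $B$ lies in its bag.

A function $F$ on $H$ is extended by zero to $K$ and regarded as a linear functional on $\mathbb{R}^K$. For a block $Q$, we write $F(Q)=\sum_{a\in Q}F(a)$.

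\begin{definition}
A labelling of $F$ on a forest of $H$ assigns a vector $f_U\in\mathbb{R}^\Theta$ to each node, in such a way that
\begin{itemize}
\item[(L1)] $f_U(\tau(a))=F(a)$ for $a\in B(U)$, and also for $a\in U$ if $U$ is terminal;
\item[(L2)] $\sum_\xi f_U(t,\xi)=0$ unless $U$ has a pivot and $B(U)$ contains a block of index $t$.
\end{itemize}
\end{definition}

Note that $f_{V(B)}$ agrees with $F$ on any nonempty clique $B$ of $H$. Define $\phi_i\in\mathbb{R}^\Theta$ by $\phi_i(t,\xi)=\xi(i)$. Let $\nu$ be the probability measure with mass $1/(2k)$ at each $\phi_i$ and mass $1/(2w)$ at each coordinate vector. If $U_1,\ldots,U_d=U$ is the branch from a root to $U$, put
\[
\|f\|_U^p=\int\big[(0,\langle\phi,f_{U_1}\rangle,\ldots,\langle\phi,f_{U_d}\rangle)\big]^p\,d\nu(\phi)+k\sum_Q|F(Q)|^p .
\]
The sum is over the distinct blocks contained in the bags of this branch. On a given forest, each $\|\cdot\|_U$ is a seminorm, and these seminorms increase along branches.

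\begin{definition}
A function $F$ on $H$ is $s$-admissible if it has a labelling $f$, on a forest with at most $s$ pivots, such that $\|f\|_U\le1$ for every node $U$.
\end{definition}

For such a function, $|F|\le2w$ and $|\langle\phi_i,f_U\rangle|\le(2k)^{1/p}$. At each node, at most one of the sums in (L2) is nonzero, and its absolute value is at most $1$. Suppose that $\pi(g)$ is a state and that the clique $B$ of all vertices $a_\theta(g)$ lies in $H$. The types omitted from \eqref{rows} would have coefficient zero, so
\begin{equation}\label{rowbound}
|F(\bz_i(g))|=\Big|\sum_t\xi_t(i)\sum_\xi f_{V(B)}(t,\xi)-\langle\phi_i,f_{V(B)}\rangle\Big|\le3k^{1/p}.
\end{equation}

We shall also use an operation called \emph{freezing}, which continues a labelling from a node $U$ to its descendants. A child $U'$ receives the vector of its parent, with one exception. If that vector has a nonzero sum in (L2) for the index $t$, and some type $(t,\xi)$ is absent from $\partial U'$, we subtract the sum from one such coordinate. The two vectors always agree on the types of $\partial U'$, so they define a function for which (L1) holds. Condition (L2) holds provided that no terminal descendant has in its boundary a block $Q\subseteq B(U)$ with $F(Q)\ne0$. Along a branch, the frozen vector changes at most once, and no new block has a nonzero sum. Hence $\|f\|_{U'}\le3\|f\|_U$ at every frozen descendant $U'$.

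Different admissible functions have different forests. The next lemma moves $N$ of them to one forest, at a cost that does not depend on $k$, $w$ or the number of pivots.

\begin{lemma}\label{merge}
For $j\le N$, let $F_j$ be admissible on an induced subgraph $H_j$ of $K$, and let $H\subseteq\bigcap_jH_j$. Let $S\subseteq H$ be chordal and contain all pivots of the $N$ forests that lie in $H$. Suppose that every component of $H\setminus S$ is a piece of $H$. Then there is a forest of $H$, with pivot set $S$, on which the restriction of each $F_j$ has a labelling whose seminorms are all at most $CN^{2/p}$.
\end{lemma}

\begin{proof}
\emph{Step 1: weights.} Let $f^j$ be the given labelling of $F_j$. Give the roots of its forest an artificial parent with empty bag and zero vector. For each $\phi$ in the support of $\nu$ and each $\lambda\in2^{\mathbb{Z}}$, mark nodes from the roots downwards. A node is marked if $\langle\phi,f^j\rangle$ differs there by more than $\lambda/2$ from its value at the nearest marked ancestor, or from zero if there is none. Each such mark adds $\nu(\{\phi\})\lambda^p$ to the weight of the node. Add also $k|F_j(Q)|^p$ for each block $Q$ that lies in exactly one of the bags of the node and its parent.

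A branch has at most $J_{\lambda/2}$ marks for a given $(\phi,\lambda)$, and its bags containing a given block are consecutive. By \eqref{equiv}, every branch has total weight at most $C^p$.

For each node $V$ of the $j$th forest, call every component of $V\cap H$ a $j$-set, and give it the weight of $V$. These sets are pieces of $H$. Two $j$-sets that touch are nested. The $j$-sets containing any one vertex have total weight at most $C^p$.

\emph{Step 2: pivots.} We build the new forest from the roots downwards. A node that does not meet $S$ is terminal. Along each branch we keep residual weights, which start at the weights of Step 1 and are reduced as in the local ratio method of \citet{BE85}. Each child inherits its own copy of them. A set is \emph{unpaid} if its residual weight is positive. Pivots will be chosen in $S$ and outside all unpaid sets.

Let $U$ be a node that meets $S$. By (F1), an induced path with ends in $S$ stays in $S$. So $U\cap S$ is connected, and every vertex of $\partial U$ has a neighbour in it.

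Suppose that the unpaid sets cover $U\cap S$, and take a minimal subcover. Each of its members contains a vertex of $U\cap S$ that is in no other member. Join such vertices of two members by an induced path in $U\cap S$. By (F1), the path avoids all other members, so the two members touch. The subcover therefore has at most one $j$-set for each $j$. Subtract the smallest of its residual weights from all of them. Repeat this until some $v\in U\cap S$ lies in no unpaid set.

By (F3), some vertex of $U\cap S$ is adjacent to all of $\partial U$. Take as pivot such a vertex $b$ that is nearest to $v$ within $U\cap S$. Suppose that $b$ belongs to an unpaid set $M$. As $M$ contains no earlier pivot of the branch, $\partial U\subseteq\partial M$. A shortest path from $v$ to $b$ passes through $\partial M$ before reaching $b$. Since $\partial M$ is a clique, this gives a nearer vertex adjacent to all of $\partial U$. So $b$ lies in no unpaid set, as required.

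Consider any branch that contains a pivot. Each subtraction on it reduces at most $N$ sets by the same amount, and one of them contains the last pivot of the branch. The sets containing that pivot have total weight at most $NC^p$. Every set that contains a pivot of the branch has been fully paid. Hence all such sets together have original weight at most $N^2C^p$.

\emph{Step 3: switches.} Fix $j$ and a new branch $U_1,\ldots,U_d$. Put $B_0=\emptyset$, and $B_i=B(U_i)$ if $U_i$ has a pivot. If $U_d$ is terminal, let $B_d$ consist of any one vertex of $U_d$. Let $V_i=V(B_i)$ in the $j$th forest, and let $V_0$ be the artificial parent. Say that an old node \emph{switches at $i$} if it meets exactly one of $B_{i-1}$ and $B_i$.

If $U_i$ has a pivot, a connected set meets $B_i$ if and only if it meets both the set of the first $i$ pivots and the set $U_i\cup\partial U_i$. The former increases with $i$ and the latter decreases. So a $j$-set meets the bags of pivot nodes for an interval of indices, and it enters or leaves the sequence $(B_i)$ at most three times. By Steps 1 and 2,
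\begin{equation}\label{switch}
\sum_{i=1}^d\ \sum_{V\text{ switches at }i}\operatorname{weight}(V)\le C^pN^2 .
\end{equation}
On an interval where no $(\phi,\lambda)$-marked node switches, $\langle\phi,f^j_{V_i}\rangle$ oscillates by at most $\lambda$. So \eqref{equiv} and \eqref{switch} give
\begin{equation}\label{main}
\int\big[(\langle\phi,f^j_{V_i}\rangle)_{0\le i\le d}\big]^p\,d\nu(\phi)\le C^pN^2 .
\end{equation}
Next, consider the maximal intervals $I$ on which $B(V_i)$ contains a fixed block $Q_I$ with $F_j(Q_I)\ne0$. Let $i$ be the first point of $I$. The path from $V_{i-1}$ to $V_i$ in the old forest has an edge across which $Q_I$ enters the bag. The lower node of that edge switches at $i$, and its weight includes $k|F_j(Q_I)|^p$. Thus
\begin{equation}\label{blocks}
k\sum_I|F_j(Q_I)|^p\le C^pN^2 .
\end{equation}

\emph{Step 4: labellings.} A new terminal node contains no old pivot, so it lies in one old terminal node. Hence assigning $f^j_{V_i}$ to $U_i$ is well defined and satisfies (L1). Condition (L2) can fail only if $i\in I$ for one of the above intervals and $Q_I\not\subseteq B_i$. In that case, we subtract $F_j(Q_I)/|Q_I\setminus B_i|$ from the coordinates corresponding to the types of $Q_I\setminus B_i$. These types are absent from $B_i$, because $B_i$ and $Q_I$ both lie in $B(V_i)$. We thus obtain a labelling. Every block in a new bag on which $F_j$ has a nonzero sum is one of the $Q_I$'s. By \eqref{main} and \eqref{blocks}, it only remains to bound the correction.

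On $I$, the correction to $\langle\phi,f^j_{V_i}\rangle$ is $F_j(Q_I)$ times the average of $\phi$ over the types of $Q_I\setminus B_i$, an empty average being zero. Each vertex of $Q_I$ belongs to $B_i$ for an interval of indices. Any two nonempty intervals of this kind intersect, since the earlier pivot lies in the bag of the later one. So the sets $Q_I\setminus B_i$ first decrease and then increase. Averages of $\phi$ over nonempty sets $M'\subseteq M$ differ by at most $2\log(|M|/|M'|)$, and $|Q_I|=2^k$. Hence the correction is bounded by $|F_j(Q_I)|$ and has total variation at most $5k|F_j(Q_I)|$ on $I$.

It follows that $J_\lambda$ of the whole correction sequence is at most
\[
\sum_{I:\,|F_j(Q_I)|>\lambda/2}\{2+5k|F_j(Q_I)|/\lambda\}.
\]
By \eqref{equiv} and \eqref{blocks}, its seminorm is at most $CN^{2/p}$ for every $\phi$.
\end{proof}

We can now truncate a Rademacher sum of admissible functions.

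\begin{lemma}\label{trunc}
In the setting of Lemma~\ref{merge}, let $N\ge p$. There are $|S|$-admissible functions $Y_\eps$, $\eps\in\{-1,1\}^N$, and $R_1,\ldots,R_N$ on $H$ such that, on $H$,
\[
F_j=C\kappa N^{5/p}\,E(\eps_jY_\eps)+R_j/8,\qquad1\le j\le N .
\]
\end{lemma}

\begin{proof}
Let $f^j$ now denote the labellings on the common forest, and put $f^\eps=\sum_j\eps_jf^j$. For every node $U$, we have $\|f^\eps\|_U\le CN^2$. Lemma~\ref{type}, with Khintchine's inequality for the block terms, gives $E\|f^\eps\|_U^p\le(C\kappa)^pN^3$. Put $\Lambda=A\kappa N^{5/p}$, where $A$ is a constant. Then
\[
P(\|f^\eps\|_U>\Lambda)\le(C/A)^pN^{-2}.
\]
Define $\bar f^\eps$ by keeping $f^\eps$ at the nodes with $\|f^\eps\|_U\le\Lambda$. Label the other nodes by freezing from the last kept ancestor, or by zero if there is none. Freezing is permitted, since (L1) and (L2) for $f^\eps$ show that every block in the boundary of a terminal node has sum zero. We have $\|\bar f^\eps\|_U\le3\Lambda$ at every node.

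The two labellings agree on the branch to $U$ unless $\|f^\eps\|_U>\Lambda$. In that event, $\|f^\eps-\bar f^\eps\|_U\le4\|f^\eps\|_U\le CN^2$. So $E\|f^\eps-\bar f^\eps\|_U\le1/8$ if $A$ is a large absolute constant. Let $Y_\eps$ and $R_j$ be the functions labelled by $\bar f^\eps/(3\Lambda)$ and $8E\{\eps_j(f^\eps-\bar f^\eps)\}$, respectively. The result follows from $f^j=E(\eps_jf^\eps)$.
\end{proof}

\subsection{Construction of the norm}
\label{3.4}
Each truncation increases the number of pivots, so a finite graph supports only finitely many truncations. We deal with this by summing seminorms with geometrically decreasing weights, ending with a multiple of the $\ell_1$ norm.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Choose an integer $L$ with $2^L\ge4w^3$. For $0\le l\le L$, define
\[
N_0=\lceil2^{(L+2)p}\rceil,\qquad\delta_l=2^{-L-3}(N_0+1)^{l-L}.
\]
With $s'$ from Lemma~\ref{cut}, put $s_0=s'(w,w,\delta_0)$ and $s_{l+1}=s'(w,N_0s_l,\delta_l)$. These numbers depend only on $p$ and $n$. Construct $K$ with $\ell=\max(4,s_0,\ldots,s_L)$.

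Consider random pairs $(H,F)$ taking finitely many values, in which $F$ is $s_l$-admissible on $H$ and $P(a\notin H)\le\delta_l$ for every $a\in K$. Let $\mathcal{F}_l$ be the set of the resulting expectations $EF$. It is symmetric, and its members are bounded by $2w$. For $\bx\in\mathbb{R}^K$, define
\[
|\bx|_l=\sup_{F\in\mathcal{F}_l}F(\bx)\quad(l<L),\qquad|\bx|_L=2w\sum_{a\in K}|\bx(a)|,\qquad\|\bx\|=\sum_{l=0}^L2^{-l}|\bx|_l .
\]
This is a norm, and $2^{-L}|\bx|_L\le\|\bx\|\le2|\bx|_L$.

We first prove \eqref{cot}. Khintchine's inequality, applied to each coordinate, gives
\begin{equation}\label{last}
\sum_{j=1}^N|\bx_j|_L\le(2N)^{1/2}E\Big|\sum_{j=1}^N\eps_j\bx_j\Big|_L .
\end{equation}
For $N>N_0$, this already implies \eqref{cot}, since $2^{L+2}\le N^{5/p}$.

Now let $p\le N\le N_0$ and $l<L$. Take $N$ members of $\mathcal{F}_l$, represented by independent pairs $(H_j,F_j)$. For each outcome, apply Lemma~\ref{cut}, with $\delta=\delta_l$, to $\bigcap_jH_j$ and the pivots that lie in it. Put $H=\bigcap_jH_j\setminus D$. Then $P(a\notin H)\le\delta_{l+1}$ for every $a$. Also, $|S|\le s_{l+1}\le\ell$, so $S$ is chordal. Apply Lemma~\ref{trunc} and average over the outcomes. The averages of $Y_\eps$ and $R_j$ belong to $\mathcal{F}_{l+1}$. Restricting $F_j$ to $H$ changes $EF_j(\bx_j)$ by at most $\delta_{l+1}|\bx_j|_L$. Taking suprema, we get
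\[
\sum_j|\bx_j|_l\le C\kappa N^{5/p}E\Big|\sum_j\eps_j\bx_j\Big|_{l+1}+\frac18\sum_j|\bx_j|_{l+1}+2^{-L-3}\sum_j|\bx_j|_L .
\]
Multiply by $2^{-l}$, sum over $l<L$, and add $2^{-L}$ times \eqref{last}. The result is
\[
\sum_j\|\bx_j\|\le C\kappa N^{5/p}E\Big\|\sum_j\eps_j\bx_j\Big\|+\frac12\sum_j\|\bx_j\| ,
\]
which proves \eqref{cot}.

We next bound the errors. By \eqref{rows}, $|\bz_i(g)|_L\le4w^2$. The clique supporting $\bz_i(g)$ lies in $H$ except with probability at most $w\delta_l\le w2^{-L}$. So \eqref{rowbound} gives $|\bz_i(g)|_l\le3k^{1/p}+1$ for $l<L$, and hence $\|\bz_i(g)\|\le9k^{1/p}$. By \eqref{line}, each $\bv_i(h)$ is the average of two such vectors, and it obeys the same bound.

Finally, we bound the shifts from below. Let $Q$ be the block whose sum is $\bu(h)$. Let $S$ consist of $Q$ and all vertices adjacent to the whole of $Q$. This is a clique by Lemma~\ref{graph}. Apply Lemma~\ref{cut} to $K$ and $S$ with $\delta=\delta_0$, and put $H=K\setminus D$. Form a forest by taking the vertices of $S$ as pivots one after another, beginning with those of $Q$. By part (iii) of that lemma, no terminal node has $Q$ in its boundary.

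Let $b$ be the last pivot in $Q$. Label its node by the coordinate vector of $\tau(b)$, its descendants by freezing, and all other nodes by zero. This labels a function $F$ with $F(Q)=1$, and all the seminorms are at most $Ck^{1/p}$. Therefore $\|\bu(h)\|\ge|\bu(h)|_0\ge k^{-1/p}/C$.

Divide all the observations by $9k^{1/p}$. Then the $P^0_g$'s become null distributions of the model. The $P^1_h$'s become alternatives with $\|\be\|\ge k^{-2/p}/C=n^{-6/p}/C$. By Lemma~\ref{tv}, a test of level $\alpha$ has average power at most $\alpha+1/n$ over them.
\end{proof}

\section*{Concluding remarks}
For bounded symmetric errors, finite cotype decides whether a paired sample test can have a polynomial separation rate. However, no value $q>2$ of the cotype gives a positive lower bound for the exponent. Among spaces with property $(\mathrm{C}_N)$, the worst exponent lies between $1/N$ and $C/N$ for large $N$. The lower bounds apply to every test of the stated level, including those based on means, spatial signs and spatial signed ranks. They also apply to the two sample location problem, because $\bW_1,\ldots,\bW_n$ and $-\bW_{n+1},\ldots,-\bW_{2n}$ are independent samples whose distributions differ by the shift $2\be$.

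The least favourable distributions change with $n$, so there is no conflict with limit theorems for a fixed distribution, such as those of \citet{CC14}. The spaces in Theorem~\ref{thm2} are constructed for the purpose, and the test in Theorem~\ref{thm1} is not meant for computation. Our proof does not reach cotype exactly $2$, because of the factors lost in Lemmas~\ref{type}--\ref{trunc}. We leave that case open.

\end{document}
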